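# Recommend-to-Match with Random Supply Rejections: A 0.785-Approximation by Anchored Local Search

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform offers each demand to at most $\theta$ suppliers, shows each supplier at most one demand, and commits every demand to its best accepting supplier. For this problem, Liu, Liu, and Qi (2025) prove a guarantee that vanishes with the smallest acceptance probability, and a separate guarantee of $1-1/e-\varepsilon$.

**Methodology/results:** We give a deterministic algorithm that attains $0.785$ of the optimum for arbitrary utilities and independent, heterogeneous responses. It runs in polynomial time for every fixed $\theta$. A variant attains $0.77$ in polynomial time when $\theta$ is part of the input or there is no cap. The main tool is a local search that earns, in total, the full value of the best supplier in each optimal recommendation set and half of the remaining value. We combine it with the rounding of a continuous exponential cone program.

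**Managerial implications:** Convex approximations lose value mainly where a demand relies on one strong supplier. A search that protects such suppliers is accurate in those same cases, so the better of the two solutions has a much stronger guarantee than either alone.

## 1. Introduction

Crowdsourcing platforms hedge against rejection by offering a job to several workers at once. Workers can be shown only one job at a time, so the platform must divide them among jobs before it sees any response. Liu, Liu, and Qi (2025) call this the recommend-to-match problem.

Their main guarantee (Theorem 2) concerns a mixed-integer exponential cone program with smoothing parameter $\tau$. If acceptance probabilities lie in $[\underline p,\overline p]$, its relative optimality gap is at most
$$1-\underline p/\overline q+(\text{a nonnegative term proportional to }\tau),\qquad \overline q=1-(1-\overline p)^\theta. \tag{1}$$
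This bound is informative only when every supplier is likely to accept. The best earlier ratio that holds for all probabilities and caps is $1-1/e\approx0.632$. Our contributions are as follows.

1. **A constant guarantee.** We obtain the ratio $0.785$ for every fixed cap (Theorem 1). We obtain $0.77$ in time polynomial in the cap as well (Theorem 2). The latter covers the uncapped problem, where general submodular welfare algorithms give $0.64443$ even with exact demand queries.
2. **Sharper parametric guarantees.** For a fixed cap, we halve the leading term of (1), up to an arbitrarily small error. We do the same for the corresponding bound under correlated responses (Corollary 1). Our bounds for independent responses never exceed (1).
3. **Anchored local search.** The results rest on an exchange inequality for arbitrary monotone submodular valuations (Lemma 2). It is complemented by a bound on the error of the convex approximation in terms of a single supplier per demand (Lemma 1).

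## 2. Literature Review

We discuss earlier guarantees for this problem and then the techniques we borrow.

### 2.1. Recommendation and Notification Problems

Besides (1), Liu, Liu, and Qi (2025) prove a bound with leading term $1-\underline p$ under correlated responses (their Corollary 4). They also give a randomized $(1-1/e-\varepsilon)$-approximation that respects the cap (their Proposition 6).

Ekbatani et al. (2026) study the uncapped problem as notification set selection under best acceptance. They prove APX-hardness and solve the homogeneous case by matching. They obtain the ratio $(1-e^{-\overline p})/\overline p$ from a concave relaxation, and a ratio slightly above $1-1/e$ from the algorithm of Feige and Vondrák (2010).

Wu and Liu (2026) raise the ratio for general submodular welfare with demand queries to $0.64443$. El Housni and Hennebelle (2026) give a $1/2$ guarantee that holds even when the worst accepting supplier is selected.

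### 2.2. Rounding and Local Search

Our rounding step is the pipage rounding of Ageev and Sviridenko (2004), which Liu, Liu, and Qi also use. The concave objective is a Poisson approximation, as in Dughmi, Roughgarden, and Yan (2011).

Local search guided by a potential other than the objective goes back to Alimonti (1994) and Khanna et al. (1998). Filmus and Ward (2014) apply it to submodular maximization. Cutting a large exchange into small ones follows Lee, Sviridenko, and Vondrák (2010) and the shifting technique of Baker (1994). Garg et al. (2023) treat one item per agent separately in a local search for Nash welfare. For unbounded caps we use the online gradient method of Zinkevich (2003).

To our knowledge, Lemma 2, the second bound of Lemma 1, and their combination are new.

## 3. Model and Analysis

We formulate the problem, describe two benchmark policies, and then develop the local search. All proofs are in the appendix.

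### 3.1. Problem Description and Formulation

There are $m$ demands and $n$ suppliers, and $1\le\theta\le n$. Pair $(i,j)$ has rational utility $u_{ij}\ge0$ and rational acceptance probability $p_{ij}$. The acceptance indicators $\xi_{ij}$ of a given demand are independent unless stated otherwise. A *recommendation* $\mathbf S=(S_i)$ consists of disjoint supplier sets with $|S_i|\le\theta$. The problem is
$$\textbf{[SP]}:\qquad \mathrm{OPT}=\max_{\mathbf S}F(\mathbf S),\qquad F(\mathbf S)=\sum_i f_i(S_i),\qquad f_i(S)=\mathbb E\Big[\max_{j\in S}u_{ij}\xi_{ij}\Big].$$
Maxima over the empty set are zero. Each $f_i$ is monotone and submodular, with or without independence. The *gap* of $\mathbf S$ is $1-F(\mathbf S)/\mathrm{OPT}$.

An *anchor* of a set is a member with the largest stand-alone value. Write
$$w_i(S)=\max_{j\in S}p_{ij}u_{ij},\qquad W(\mathbf S)=\sum_i w_i(S_i)\le F(\mathbf S).$$
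Let $\omega=\max_{i,j}p_{ij}u_{ij}$, which we assume positive. Then $\omega\le\mathrm{OPT}\le n\omega$.

For a threshold $t\ge0$, define the success probability and the *load* of a set by
$$f_{it}(S)=1-\prod_{j\in S:\,u_{ij}>t}(1-p_{ij}),\qquad \ell_{it}(S)=\sum_{j\in S:\,u_{ij}>t}p_{ij}.$$
With $\phi(z)=1-e^{-z}$, independence gives $f_i(S)=\int_0^\infty f_{it}(S)\,dt$. Also, $f_{it}(S)\ge\phi(\ell_{it}(S))$.

### 3.2. Two Benchmark Policies

**3.2.1. Homogeneous approximation.** When probabilities are close together, one can replace them by their geometric midpoint and solve a matching problem.

**Proposition 1.** *A recommendation of value at least $\sqrt{\underline p/\overline p}\cdot\mathrm{OPT}$ can be computed in polynomial time.*

**3.2.2. Continuous cone approximation.** Consider the concave program
$$\textbf{[ECP]}:\quad\max_{x\ge0}\ \sum_i\int_0^\infty\phi\Big(\sum_{j:\,u_{ij}>t}p_{ij}x_{ij}\Big)dt\quad\text{s.t.}\quad\sum_jx_{ij}\le\theta\ \ \forall i,\quad\sum_ix_{ij}\le1\ \ \forall j.$$
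Each integral is a sum of at most $n$ terms, so ECP is an exponential cone program without integer variables. It values a set $S$ at $\Pi_i(S)=\int_0^\infty\phi(\ell_{it}(S))\,dt$.

**Lemma 1.** *For every demand $i$ and set $S$,*
$$\Pi_i(S)\ge\frac{\phi(\overline p)}{\overline p}f_i(S)\qquad\text{and}\qquad \Pi_i(S)\ge\Big(1-\frac1e\Big)w_i(S)+0.988\,\big(f_i(S)-w_i(S)\big).$$

The first factor is the one Ekbatani et al. (2026) obtain without caps. The second bound shows that the loss of $1/e$ falls only on the anchor's value, however many suppliers the set contains.

**Proposition 2.** *For every fixed $\varepsilon>0$, a deterministic polynomial-time algorithm returns $\mathbf S$ such that $F(\mathbf S)\ge\sum_i\Pi_i(O_i)-\varepsilon\,\mathrm{OPT}$ for every recommendation $\mathbf O$.*

### 3.3. Anchored Local Search

Lemma 1 calls for a second policy that loses nothing on anchors and still earns a substantial share of the remaining value.

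**3.3.1. Exchanges.** We use a slightly more general setting, which we need for large caps. There is a finite set $V$ of *slots*. Each slot has a family of admissible supplier sets that is closed under taking subsets, and every admissible set has size at most $\kappa$. A *state* $X=(X_v)_{v\in V}$ assigns disjoint admissible sets to the slots.

A *$k$-exchange* chooses a set $C$ of at most $k$ slots and disjoint admissible sets $(Y_v)_{v\in C}$. It gives $Y_v$ to each $v\in C$ and deletes these suppliers from all other slots. For constant $k$ and $\kappa$, there are polynomially many $k$-exchanges.

For a monotone submodular function $g$ with $g(\emptyset)=0$, define
$$\hat g(S)=\tfrac12\Big(g(S)+\max_{j\in S}g(\{j\})\Big).$$

**Lemma 2.** *Let $X$ and $Y$ be states, and choose $j_v\in X_v$ for every nonempty $X_v$. Let $r\ge2$ be an integer and $k=r^2\kappa^r$. Write $X^C$ for the result of applying the exchange $(Y_v)_{v\in C}$ to $X$. There is a random partition $\mathcal C$ of $V$ into parts of size at most $k$ with the following properties for every slot $v$.*

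*(i) With probability at least $1-2/r$, no part other than the one containing $v$ deletes $j_v$ from $X_v$.*

*(ii) If $g$ is monotone submodular, $g(\emptyset)=0$, and $j_v$ maximizes $g(\{j\})$ over $X_v$ (or $X_v=\emptyset$), then*
$$\mathbb E\sum_{C\in\mathcal C}\big[\hat g(X_v^C)-\hat g(X_v)\big]\ \ge\ \hat g(Y_v)-\Big(1+\frac2r\Big)g(X_v).$$

The idea is that a slot that loses its anchor receives its entire target set in the same exchange. Each slot has only one anchor, so every component of the resulting dependency graph has at most one cycle. Such a graph can be cut into small pieces at little cost.

**3.3.2. Fixed caps.** Take one slot per demand, and apply exchanges while they noticeably increase $\sum_i\hat f_i(S_i)=\frac12(F(\mathbf S)+W(\mathbf S))$.

**Proposition 3.** *For fixed $\theta$ and $\varepsilon>0$, a deterministic polynomial-time algorithm returns $\mathbf S$ such that, for every recommendation $\mathbf O$,*
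$$F(\mathbf S)\ge\tfrac12\big(F(\mathbf O)+W(\mathbf O)\big)-\varepsilon\,\mathrm{OPT}.$$
*The same holds under arbitrary correlation, given an oracle for the values $f_i(S)$.*

**3.3.3. Arbitrary caps.** For large $\theta$, a whole recommendation set cannot be enumerated. We then give each demand one slot of constant size and many singleton slots for suppliers who rarely accept. The potential steers the load of the singleton slots toward a target, and a gradient method adjusts the targets between successive searches.

**Proposition 4.** *For every fixed $\varepsilon>0$, with $\theta$ part of the input, a deterministic polynomial-time algorithm returns $\mathbf S$ such that, for every recommendation $\mathbf O$,*
$$F(\mathbf S)\ge0.48\,\big(F(\mathbf O)+W(\mathbf O)\big)-\varepsilon\,\mathrm{OPT}.$$

### 3.4. Approximation Performance Analysis

The final policy runs the two benchmarks and the local search, and returns the best of the three recommendations.

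**Theorem 1.** *For every fixed $\theta$ and $\varepsilon>0$, SP has a deterministic polynomial-time algorithm whose gap is at most*
$$\min\Big\{\,0.215,\ \ \tfrac12\big(1-\underline p/\overline q\big)+\varepsilon,\ \ 1-\sqrt{\underline p/\overline p},\ \ 1-\phi(\overline p)/\overline p+\varepsilon\Big\}.$$
*In particular, it is a $0.785$-approximation.*

**Theorem 2.** *For every fixed $\varepsilon>0$, with $\theta$ part of the input, SP has a deterministic polynomial-time algorithm whose gap is at most*
$$\min\Big\{\,0.23,\ \ 1-\sqrt{\underline p/\overline p},\ \ 1-\phi(\overline p)/\overline p+\varepsilon\Big\}.$$
*In particular, it is a $0.77$-approximation, including in the uncapped case $\theta=n$.*

Because $\overline q\ge\overline p$, we have $1-\sqrt{\underline p/\overline p}\le1-\underline p/\overline q$. Both theorems are therefore at least as strong as (1) on every instance. Neither requires a positive lower bound on utilities or depends on the supply-to-demand ratio.

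**Corollary 1.** *Under arbitrarily correlated responses, for fixed $\theta$ and $\varepsilon>0$, a gap of at most $\frac12(1-\underline p)+\varepsilon$ is attainable in polynomial time with a value oracle.*

This halves the leading term in Corollary 4 of Liu, Liu, and Qi (2025). It uses more information, since their policy needs only the marginal probabilities.

## 4. Numerical Comparison of the Guarantees

Table 1 evaluates the worst-case bounds at $\theta=4$, dropping the $\tau$ term in (1) and all $\varepsilon$ terms. The first range is the example of Liu, Liu, and Qi (2025). The second is the interquartile range of acceptance rates in their freight data.

**Table 1.** Upper bounds on the gap, rounded to one decimal.

| $[\underline p,\overline p]$ | Bound (1) | Their Proposition 6 | Theorem 1 here |
|---|---|---|---|
| $[0.70,0.90]$ | 30.0% | 36.8% | 11.8% |
| $[0.45,0.76]$ | 54.9% | 36.8% | 21.5% |
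| $[0.05,0.95]$ | 95.0% | 36.8% | 21.5% |

## 5. Concluding Remarks

Cone rounding loses up to $1/e$ of the anchor value and at most 1.2% of the rest. Anchored local search loses none of the anchor value and half of the rest. Balancing the two gives the ratio $0.785$.

We do not claim that this ratio is optimal. Even with $0.988$ replaced by one in Lemma 1, the same balance would give only $(e+1)/(e+2)\approx0.788$, so substantial further progress needs another ingredient. The local searches have very large constant exponents, and we have not tested them computationally. It remains open whether the same guarantees are attainable with a practical running time, and whether $0.785$ is attainable for unbounded caps.

## References

Ageev AA, Sviridenko MI (2004) Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *J. Combin. Optim.* 8(3).

Alimonti P (1994) New local search approximation techniques for maximum generalized satisfiability problems. *Proc. CIAC.*

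Baker BS (1994) Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41(1).

Dughmi S, Roughgarden T, Yan Q (2011) From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. *Proc. STOC.*

Ekbatani F, Niazadeh R, et al. (2026) Non-exclusive notifications for ride-hailing at Lyft I: Single-cycle approximation algorithms. arXiv:2603.21533.

El Housni O, Hennebelle U (2026) A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.

Feige U, Vondrák J (2010) The submodular welfare problem with demand queries. *Theory Comput.* 6.

Filmus Y, Ward J (2014) Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.* 43(2).

Garg J, Husić E, Li W, Végh LA, Vondrák J (2023) Approximating Nash social welfare by matching and local search. *Proc. STOC.*

Khanna S, Motwani R, Sudan M, Vazirani U (1998) On syntactic versus computational views of approximability. *SIAM J. Comput.* 28(1).

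Lee J, Sviridenko M, Vondrák J (2010) Submodular maximization over multiple matroids via generalized exchange properties. *Math. Oper. Res.* 35(4).

Liu H, Liu S, Qi M (2025) Recommend-to-match with random supply rejections: Formulation, approximation, and analysis. arXiv:2510.19122.

Wu F, Liu Z (2026) An improved algorithm for the submodular welfare problem with demand queries. arXiv:2612.30915.

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML.*

## Appendix. Technical Proofs

### A.1. Proof of Proposition 1

Assume $\underline p>0$, since otherwise there is nothing to prove. A supplier with parameters $(u,p)$, $u>0$, adds $pu(1-z/u)^+$ in expectation to an existing maximum $z\ge0$. By independence, $f_i(S)$ therefore cannot decrease when a supplier is replaced by one with weakly larger $u$ and weakly larger $pu$.

Let $p_0=\sqrt{\underline p\,\overline p}$ and $\lambda=\sqrt{\underline p/\overline p}$. Define $\tilde f_i$ using the common probability $p_0$ and utilities $\tilde u_{ij}=u_{ij}\min\{1,p_{ij}/p_0\}$. Then
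$$\lambda u_{ij}\le\tilde u_{ij}\le u_{ij},\qquad \lambda p_{ij}u_{ij}\le p_0\tilde u_{ij}\le p_{ij}u_{ij}.$$
Replacing suppliers one at a time gives $\lambda f_i\le\tilde f_i\le f_i$.

The homogeneous instance is solved exactly by matching suppliers to positions $(i,h)$, $1\le h\le\theta$, with weights $p_0(1-p_0)^{h-1}\tilde u_{ij}$ (Ekbatani et al. 2026; Liu, Liu, and Qi 2025, Corollary 1). Its optimal solution has true value at least $\lambda\,\mathrm{OPT}$. ∎

### A.2. Proof of Lemma 1

If $w_i(S)=0$, all terms vanish. Otherwise, scale utilities so that $w_i(S)=1$. Put $c=0.012$ and $\rho(p)=1-\phi(p)/p$, with $\rho(0)=0$. The function $\rho$ is increasing, and $\rho(1)=1/e$.

*Step 1: A recursion for the error.* Insert the suppliers of $S$ in nondecreasing order of utility. Let $f$ and $\Pi$ be the two values of the current set, and let $d=f-\Pi$. Inserting $(u,p)$ gives $f'=pu+(1-p)f$ and $\Pi'=\phi(p)u+e^{-p}\Pi$. With $y=p(u-f)$, this reads
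$$f'=f+y,\qquad d'=\rho(p)\,y+e^{-p}d.$$
Here $0\le y\le1-pf$, because $f\le u$ and $pu\le1$. By induction, $d\le\rho(\overline p)f\le f/e$ throughout. This proves the first bound.

*Step 2: A scalar inequality.* We claim that
$$(\rho(p)-c)(1-p)\le\phi(p)/e\qquad(0\le p\le1).\tag{2}$$
This is clear at $p=1$. For $p<1$, Taylor's theorem gives $\rho(p)\le p/2-p^2/6+p^3/24$ and $\phi(p)\ge p-p^2/2$. The latter implies $\phi(p)/(1-p)\ge p+p^2/2+p^3/2$. Using the tangent bound $p^3\ge p/12-1/108$,
$$\rho(p)-\frac{\phi(p)}{e(1-p)}\le0.1322p-0.35p^2-0.14p^3\le0.1206p-0.35p^2+0.0013.$$
The last expression is at most $0.1206^2/1.4+0.0013<0.012$, which proves (2).

*Step 3: Induction.* The second bound is equivalent to $d\le1/e+c(f-1)$. We show that this holds at every stage. It holds initially, when $d=f=0$. By Step 1, an insertion preserves it provided that
$$(\rho(p)-c)\,y+e^{-p}d\le1/e+c(f-1).\tag{3}$$

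If $f\ge1$, the induction hypothesis gives $e^{-p}d\le1/e+c(f-1)-\phi(p)/e$. Also $0\le y\le1-p$, so (2) gives $(\rho(p)-c)y\le\phi(p)/e$. Adding the two proves (3).

If $f<1$, replace $d$ by its upper bound $f/e$. The resulting inequality is affine in $(f,y)$ on the region $0\le f\le1$, $0\le y\le1-pf$, so it suffices to check the vertices. It is immediate at $(0,0)$ and $(1,0)$. At $(0,1)$ it says $\rho(p)\le1/e$. At $(1,1-p)$ it is (2). ∎

### A.3. Proof of Proposition 2

The objective of ECP is concave and its partial derivatives lie in $[0,\omega]$. We can therefore compute a feasible rational $x$ within $\varepsilon\omega$ of its optimum in polynomial time. The optimum is at least $\sum_i\Pi_i(O_i)$. Define
$$\bar F(x)=\sum_i\int_0^\infty\Big(1-\prod_{j:\,u_{ij}>t}(1-p_{ij}x_{ij})\Big)dt.$$
This function is at least the ECP objective, and it equals $F$ at integral points.

While $x$ is fractional, choose a simple cycle of fractional edges, or a maximal path of them if there is no cycle. Alternately add and subtract a parameter $\delta$ along it. Sums at interior vertices are unchanged. An endpoint of the path has exactly one fractional edge and an integral capacity, so its constraint holds as long as that edge stays in $[0,1]$.

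At each demand, at most two coordinates change, and two changes have opposite signs. Hence $\bar F$ is a convex quadratic in $\delta$. Move to the better end of the interval on which all coordinates remain in $[0,1]$. This makes another edge integral without decreasing $\bar F$. After at most $mn$ steps we have the required recommendation. ∎

### A.4. Proof of Lemma 2

*Step 1: The dependency graph.* Call $v'\ne v$ the *parent* of $v$ if $j_v\in Y_{v'}$, and draw an arc from $v$ to $v'$. The sets $Y_{v'}$ are disjoint, so each slot has at most one parent. The suppliers $j_v$ are distinct, so each slot has at most $\kappa$ children.

The *core* consists of the slots that have no parent or lie on a directed cycle. The *depth* of a slot is the number of arcs from it to the core.

*Step 2: The partition.* Choose $s$ uniformly from $\{1,\dots,r\}$. Cut the arc leaving every noncore slot whose depth is congruent to $s$ modulo $r$. On each cycle of length $b>r$, number the arcs $0,\dots,b-1$ from a uniformly random start, and cut those whose number is a multiple of $r$. Since $\lceil b/r\rceil/b\le2/r$, each arc is cut with probability at most $2/r$.

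Let $\mathcal C$ consist of the remaining weakly connected components. The top of a component is either a set of at most $r$ core slots or a single noncore slot. Every other member reaches the top in fewer than $r$ arcs. Thus each part has at most $r\sum_{h<r}\kappa^h\le k$ slots.

A part not containing $v$ deletes $j_v$ only if it contains the parent of $v$. This requires the arc leaving $v$ to be cut, which proves (i).

*Step 3: The gain of a slot.* Let $g^\circ=\max_{j\in X_v}g(\{j\})$. The part containing $v$ contributes $\hat g(Y_v)-\frac12(g(X_v)+g^\circ)$.

The other parts delete pairwise disjoint subsets of $X_v$. Let $Z_1,Z_2,\dots$ be those that do not contain $j_v$. These deletions leave the best singleton value unchanged. Submodularity and monotonicity give
$$\sum_h\big[g(X_v)-g(X_v\setminus Z_h)\big]\le g(X_v)-g\Big(X_v\setminus\bigcup_hZ_h\Big)\le g(X_v)-g^\circ.$$
Their total cost in $\hat g$ is therefore at most $\frac12(g(X_v)-g^\circ)$. The contributions so far sum to at least $\hat g(Y_v)-g(X_v)$.

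Finally, with probability at most $2/r$, one further part deletes a subset containing $j_v$. This costs at most $\hat g(X_v)\le g(X_v)$, which proves (ii). ∎

### A.5. Proof of Proposition 3

Take one slot per demand, $\kappa=\theta$, $r=\max\{2,\lceil4/\varepsilon\rceil\}$, and $k=r^2\theta^r$. Starting from the empty state, apply any $k$-exchange that increases $\sum_i\hat f_i(S_i)$ by more than $\varepsilon\omega/(2m)$. The potential lies in $[0,n\omega]$, so there are at most $2mn/\varepsilon$ iterations.

Apply Lemma 2 to the final state $\mathbf S$ and the target $\mathbf O$, with anchors as the chosen suppliers. The partition has at most $m$ parts, and none gains more than $\varepsilon\omega/(2m)$. Summing (ii) over demands gives
$$\frac{\varepsilon\omega}2\ \ge\ \frac{F(\mathbf O)+W(\mathbf O)}2-\Big(1+\frac\varepsilon2\Big)F(\mathbf S).$$
Both $\omega$ and $F(\mathbf S)$ are at most $\mathrm{OPT}$, so the claim follows. Independence was not used. ∎

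### A.6. Proof of Proposition 4

Let $1/\varepsilon\ge10$ be an integer. It suffices to prove the bound with error $O(\varepsilon)\mathrm{OPT}$, where the implied constant is absolute. We proceed in six steps.

*Step 1: Removing very small probabilities.* Replace each pair with $p_{ij}<\varepsilon/n$ by one with probability $\varepsilon/n$ and the same product $p_{ij}u_{ij}$. This leaves $W$ and $\omega$ unchanged.

For a set $S$ with modified members $Z$, put $H=f_i(S\setminus Z)+\sum_{j\in Z}p_{ij}u_{ij}$. The value of $S$ lies in $[(1-\varepsilon)H,H]$ both before and after the change. The upper bound is subadditivity. For the lower bound, commit to the first accepting member of $Z$ in a fixed order, and use $S\setminus Z$ if there is none. All members of $Z$ reject with probability at least $1-\varepsilon$, so this rule earns at least $(1-\varepsilon)H$.

We may therefore work with the modified instance. In it, $U:=\max_{i,j}u_{ij}\le n\omega/\varepsilon$. Below, $\langle z\rangle$ denotes $\sum_i\int_0^Uz_{it}\,dt$.

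*Step 2: A structured benchmark.* Set $B=2/\varepsilon$, $r=\varepsilon^{-4}$, and $\pi_0=\varepsilon$. For $0\le s<1/\varepsilon$, define
$$\kappa_s=B/\pi_s+1,\qquad k_s=r^2\kappa_s^{\,r},\qquad \pi_{s+1}=\varepsilon^3/(k_s\kappa_s)<\pi_s.$$
These numbers depend only on $\varepsilon$. If $\theta\le\max_s\kappa_s/\varepsilon$, we use Proposition 3. Assume otherwise.

Order each $O_i$ by nonincreasing utility. Keep the shortest prefix whose probabilities sum to at least $1/\varepsilon$, or all of $O_i$ if there is no such prefix. The kept probabilities sum to at most $B$. At each threshold, the success probability is either unchanged or at least $\phi(1/\varepsilon)\ge1-\varepsilon$. The total loss is at most $\varepsilon\,\mathrm{OPT}$.

Define the *contribution* of a kept supplier as its utility times the probability that it is the first acceptor in the prefix. Contributions sum to the value of the prefix, and every subset is worth at least the sum of its contributions. For some $s$, the kept pairs with $p_{ij}\in(\pi_{s+1},\pi_s]$ contribute at most $\varepsilon\,\mathrm{OPT}$ in total. The algorithm tries every $s$. Fix this one, and write $\kappa=\kappa_s$, $k=k_s$, and $\pi=\pi_{s+1}$.

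Let $J_i^*$ consist of one anchor of $O_i$, with $J_i^*=\emptyset$ if $O_i=\emptyset$. Let $K_i^*$ consist of $J_i^*$ and the kept suppliers with $p_{ij}>\pi_s$. Then $|K_i^*|\le\kappa$.

Among the other kept suppliers with $p_{ij}\le\pi$, let $D_i^*$ contain the $\theta-\kappa$ with the largest contributions, or all of them if there are fewer. This discards at most a fraction $\kappa/\theta\le\varepsilon$ of their contributions. Hence
$$\sum_if_i(K_i^*\cup D_i^*)\ge F(\mathbf O)-3\varepsilon\,\mathrm{OPT}.\tag{4}$$
For the analysis, put
$$A_{it}=\tfrac12\big(f_{it}(K_i^*)+f_{it}(J_i^*)\big)\in[0,1],\qquad L_{it}=\ell_{it}(D_i^*)\in[0,B].$$

*Step 3: Local search for given targets.* Give demand $i$ one *main slot*, which holds any set of at most $\kappa$ suppliers. Give it also $\theta-\kappa$ *light slots*, each holding at most one supplier with $p_{ij}\le\pi$.

In a state, let $K_i$ be the content of the main slot and $D_i$ the union of the light slots, and put $\Lambda_{it}=\ell_{it}(D_i)$. The sets $S_i=K_i\cup D_i$ form a recommendation. The sets $K_i^*$ and $D_i^*$ also define a state.

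Suppose we are given targets $R_{it}\in[0,B]$ that are constant in $t$ between consecutive utilities of demand $i$. Define the monotone submodular functions $g_i$ and the potential $\Psi$ by
$$g_i(K)=\int_0^Ue^{-R_{it}-\varepsilon}f_{it}(K)\,dt,\qquad \Psi=\sum_i\hat g_i(K_i)+\Big\langle e^{-R}\Lambda-\frac{(\Lambda-R)^2}{2\varepsilon}\Big\rangle.$$
Apply $k$-exchanges while one increases $\Psi$ by more than $\varepsilon\omega/(m\theta)$. Since $U\le n\omega/\varepsilon$, the ratio $|\Psi|/\omega$ is polynomially bounded. The search therefore ends in polynomial time. At the final state, put
$$a_{it}=f_{it}(K_i),\qquad \sigma_{it}=e^{-R_{it}}-(\Lambda_{it}-R_{it})/\varepsilon\ \le\ 3/\varepsilon^2.$$

Apply Lemma 2 with the benchmark as target. In each main slot, choose a supplier maximizing $g_i(\{j\})$. In each light slot, choose its occupant.

Fix $(i,t)$, and let $\Delta_C$ be the change in $\Lambda$ caused by part $C$. Each light slot is replaced by its own part. It is emptied by at most one other part, and this happens with probability at most $2/r$. Therefore
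$$\sum_C\Delta_C=L-\Lambda-\zeta,\qquad \sum_C|\Delta_C|\le L+2\Lambda,$$
for a random $\zeta\ge0$ with $\mathbb E\zeta\le2\Lambda/r$. An exchange alters at most $k+k\kappa$ slots, so $|\Delta_C|\le2k\kappa\pi=2\varepsilon^3$. The expected total change of the quadratic integrand in $\Psi$ is thus
$$\mathbb E\sum_C\Big(\sigma\Delta_C-\frac{\Delta_C^2}{2\varepsilon}\Big)\ge\sigma(L-\Lambda)-6\varepsilon^2\Lambda-\varepsilon^2(L+2\Lambda)\ge\sigma(L-\Lambda)-8\varepsilon^2(L+\Lambda).$$

By Lemma 2(ii), the main slots contribute at least
$$\langle e^{-R-\varepsilon}A\rangle-(1+2/r)\langle e^{-R-\varepsilon}a\rangle.$$
There are at most $m\theta$ parts, so all contributions together are at most $\varepsilon\omega$. Using $\langle A\rangle\le\mathrm{OPT}$ and $\langle a\rangle\le\mathrm{OPT}$, we obtain
$$\langle e^{-R-\varepsilon}a\rangle\ge\big\langle e^{-R}A+\sigma(L-\Lambda)-8\varepsilon^2(L+\Lambda)\big\rangle-3\varepsilon\,\mathrm{OPT}.\tag{5}$$

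*Step 4: The true value of a local optimum.* Fix $(i,t)$, and put $v=f_{it}(S_i)$ and $z=\min\{\Lambda,R+\varepsilon\}$. Then
$$v\ge1-(1-a)e^{-z}\ge e^{-R-\varepsilon}a+\phi(z).$$
On $[0,\infty)$, both $|\phi'|$ and $|\phi''|$ are at most one. Also, $(y-\varepsilon)^+\le y^2/(4\varepsilon)$ for every real $y$. Hence
$$\phi(z)\ge\phi(\Lambda)-(\Lambda-R-\varepsilon)^+\ge\phi(R)+e^{-R}(\Lambda-R)-\Big(\frac12+\frac1{4\varepsilon}\Big)(\Lambda-R)^2.$$
By the definition of $\sigma$ and $\varepsilon\le1/10$, it follows that
$$v\ge e^{-R-\varepsilon}a+\phi(R)+\sigma(\Lambda-R)+(\Lambda-R)^2.\tag{6}$$

We next bound the error terms in (5), using $\phi(y)\ge y/(1+y)$.

- Since $L\le B$, we have $8\varepsilon^2L\le24\varepsilon\phi(L)$.
- If $\Lambda\le2B$, then $8\varepsilon^2\Lambda\le40\varepsilon\phi(\Lambda)$.
- If $\Lambda>2B$, then $8\varepsilon^2\Lambda\le\Lambda^2/4\le(\Lambda-R)^2$.

Both $\langle\phi(L)\rangle$ and $\langle\phi(\Lambda)\rangle$ are at most $\mathrm{OPT}$. Integrating (6) and substituting (5) gives
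$$F(\mathbf S)\ge\big\langle e^{-R}A+\phi(R)+\sigma(L-R)\big\rangle-67\varepsilon\,\mathrm{OPT}.\tag{7}$$

*Step 5: Adjusting the targets.* Define $\eta(R)=\min\{0.48,\,0.04/R\}$, with $\eta(0)=0.48$. Set
$$G=2+(n+B)/\varepsilon,\qquad N=(mnBG/\varepsilon^2)^2,\qquad \beta=B/(G\sqrt N).$$
Start with $R\equiv0$ and run the search of Step 3 a total of $N$ times. After each run, put $h=\eta(R)-\sigma$ and replace $R$ by the projection $R'$ of $R+\beta h$ onto $[0,B]$, at every $(i,t)$. The targets remain constant between consecutive utilities. Return the best recommendation found.

The update does not use the benchmark, and the total running time is polynomial. Computing with polynomially many bits adds only $O(\varepsilon)\omega$ to the errors.

We have $|h|\le G$ and $L\in[0,B]$, so
$$(R'-L)^2\le(R-L)^2-2\beta h(L-R)+\beta^2G^2.$$
Telescoping shows that the average of $h(L-R)$ over the runs is at most $BG/\sqrt N$. The average of $\langle h(L-R)\rangle$ is therefore at most $mUBG/\sqrt N\le\varepsilon\omega$. By (7), the returned recommendation has value at least the average over the runs of
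$$\big\langle e^{-R}A+\phi(R)+\eta(R)(L-R)\big\rangle-68\varepsilon\,\mathrm{OPT}.\tag{8}$$

*Step 6: Eliminating the targets.* We claim that, for all $R,L\ge0$ and $A\in[0,1]$,
$$e^{-R}A+\phi(R)+\eta(R)(L-R)\ge0.96A+0.48(1-A)\phi(L).\tag{9}$$
Both sides are affine in $A$. At $A=1$, the claim follows from $\eta(R)R\le0.04$. At $A=0$ and $R\le1/12$, it follows from $\phi(R)\ge0.48R$ and $L\ge\phi(L)$.

At $A=0$ and $R>1/12$, we need $\phi(R)-0.04\ge Y$, where $Y=\max_{L\ge0}\{0.48\phi(L)-0.04L/R\}$. There are three ranges.

- For $1/12<R\le1/8$, we have $Y\le0.16-0.32\ln1.5<0.031$, while $\phi(R)\ge1/13>0.076$.
- For $1/8\le R\le3/4$, use $\phi(L)\le0.64\sqrt L$. This holds because $\phi(L)/\sqrt L$ is maximized at the positive root of $e^L=1+2L$. That root exceeds $1.25$, and the maximum equals $2\sqrt L/(1+2L)<0.64$ there. Hence $Y\le(0.48\cdot0.64)^2R/0.16\le0.59R$. The concave function $\phi(R)-0.59R$ exceeds $0.043$ at both ends of the range.
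- For $R\ge3/4$, we have $\phi(R)>0.52$ and $Y\le0.48$.

This proves (9).

Every supplier in $D_i^*$ has $p_{ij}\le\varepsilon$, so $1-p_{ij}\ge e^{-p_{ij}/(1-\varepsilon)}$. Concavity of $\phi$ then gives $\phi(L_{it})\ge(1-\varepsilon)f_{it}(D_i^*)$. Since $A_{it}\le f_{it}(K_i^*)$, the right side of (9) is at least
$$0.48\big[f_{it}(J_i^*)+(1-\varepsilon)f_{it}(K_i^*\cup D_i^*)\big].$$
Substituting into (8) and using (4), the returned value is at least $0.48(F(\mathbf O)+W(\mathbf O))-O(\varepsilon)\mathrm{OPT}$. ∎

### A.7. Proofs of Theorems 1 and 2

We may assume $\varepsilon\le10^{-5}$. Let $\mathbf O$ be optimal, and put $x=W(\mathbf O)/\mathrm{OPT}\in[0,1]$. By Lemma 1 and Proposition 2, cone rounding attains a ratio of at least
$$(1-1/e)x+0.988(1-x)-\varepsilon\ \ge\ 0.988-0.35588x-\varepsilon.$$

*Fixed cap.* If $x\le0.5702$, this ratio is at least $0.78507-\varepsilon$. Otherwise, Proposition 3 gives at least $(1+x)/2-\varepsilon\ge0.7851-\varepsilon$. Both exceed $0.785$.

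*Arbitrary cap.* If $x\le0.608$, cone rounding gives at least $0.7716-\varepsilon$. Otherwise, Proposition 4 gives at least $0.48(1+x)-\varepsilon\ge0.7718-\varepsilon$. Both exceed $0.77$.

*Parametric bounds.* The bound $1-\sqrt{\underline p/\overline p}$ is Proposition 1. The bound $1-\phi(\overline p)/\overline p+\varepsilon$ follows from Lemma 1 and Proposition 2.

For the remaining bound, let $U_i=\max_{j\in O_i}u_{ij}$. Then $w_i(O_i)\ge\underline p\,U_i$. Some member of $O_i$ accepts with probability at most $\overline q$, so $f_i(O_i)\le\overline q\,U_i$. Hence $x\ge\underline p/\overline q$, and Proposition 3 gives a gap of at most $\frac12(1-\underline p/\overline q)+\varepsilon$. ∎

### A.8. Proof of Corollary 1

Let $\mathbf O$ be optimal and define $U_i$ as above. Under any joint distribution, $f_i(O_i)\le U_i$ and $w_i(O_i)\ge\underline p\,U_i$. Thus $W(\mathbf O)\ge\underline p\,\mathrm{OPT}$, and Proposition 3 gives a gap of at most $\frac12(1-\underline p)+\varepsilon$. ∎
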